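# The Limits of One-Bit Task Offloading in Large Reactive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A task node that offloads to $K$ fog nodes must learn the preferences of each node from noisy one-bit feedback. We study how well this can be done as $K\to\infty$, when node features and availability may react to the past. For every fixed class of bounded feedback rules with finite sequential fat-shattering dimensions, and for horizons $K\le T=O(K\log K)$, we give an asymptotically exact formula for the minimax regret. A UCB-type algorithm attains it. For an arbitrary bounded class, the time needed to reach a small fixed average regret is of order $K\log K$, or lies between the orders $K^2$ and $K^2\log K$, or is infinite. The first case holds exactly when a one-sided eluder dimension is finite at every scale. Finally, for the logit model of Zhao, Zhu, Yang and Luo in fixed dimension, we find the optimal high-probability regret, including its leading constant, whenever $K\log K\ll T\le\exp(K^{o(1)})$.

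## 1. Introduction

Fog computing lets a device pass its tasks to nearby nodes. A dense network offers many helpers, but each has its own preferences, and these must be learned while tasks are being assigned.

Zhao, Zhu, Yang and Luo [1] modeled this as a bandit problem. Each node has an unknown $d$-dimensional weight vector and answers a task with one logistic bit. Their algorithm TOOF runs the estimator of [2] at every node and selects the largest upper confidence bound (UCB). Its stated guarantee gives total regret $O(d\sqrt{KT}\log T)$. The paper has no lower bound, and it notes that real nodes may follow other feedback rules.

Much is now known about related problems. For one weight vector shared by all arms, a general upper bound was given in [3]. Nearly matching bounds were obtained for oblivious features in [4] and for adaptive features in [5]. For separate rules drawn from a finite class, the reduction in [6] needs $O(K^2)$ slots to reach a fixed average regret, and a hard class was constructed in [7]. Optimistic algorithms are controlled by the eluder dimension [8]. In [9], a weak form of this dimension was shown to be necessary for logarithmic gap-dependent regret, although it is not needed for minimax rates in $T$. A trichotomy of rates in $T$ for noiseless apple tasting, a two-action problem, was proved in [10].

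These results do not say which feedback models can be learned in time nearly linear in the network size. They also leave open how much is lost by scoring each node separately and optimistically. We address both questions for a fixed model class and $K\to\infty$.

- First, for online-learnable classes and $K\le T=O(K\log K)$, we express the minimax regret through a deterministic problem about a single node. A likelihood-ratio UCB rule attains it with the exact constant. By contrast, optimism can be far from optimal on a fixed instance as $T\to\infty$ [11].
- Second, we sort all bounded classes into three learning times: $\Theta(K\log K)$, $K^{2+o(1)}$, and infinity. A finite one-sided eluder dimension is necessary as well as sufficient for subquadratic learning time.
- Third, we find the optimal high-probability regret in the logit model of [1], for $K\log K\ll T\le\exp(K^{o(1)})$. For $T=K^{1+a}$ with fixed $a>0$, the guarantee of [1] can be improved by a constant factor and no more.

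All three results allow node states to react to the past, as queue lengths do. The first two also allow nodes to be unavailable, while the third does not need this.

Section 2 gives the model, and Section 3 defines the quantities that govern the regret. Section 4 presents the algorithm and the guarantees. Section 5 evaluates the constants, and Section 6 concludes. All proofs are in the Appendix.

*Notations:* Logarithms are natural, $\sigma(u)=1/(1+e^{-u})$, and $\|x\|_Z^2=x^\top Zx$. We write $\mathrm{kl}(u,v)$ for the Kullback–Leibler divergence of the Bernoulli law with mean $\sigma(u)$ from the one with mean $\sigma(v)$.

## 2. System Model

Let $\mathcal X$ be a set of features. Let $\mathcal F$ be a known class of at least two *rules* $f:\mathcal X\to[-B,B]$. Node $i\in\{1,\dots,K\}$ follows an unknown rule $f_i\in\mathcal F$.

In slot $t$, the task node sees a nonempty set $A_t$ of available nodes, as in sleeping bandits [12], and their features $x_i^{(t)}$. It chooses $I_t\in A_t$ and receives a bit $y_t\in\{0,1\}$, where $1$ means happy. Given the past and this choice,
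$$\Pr[y_t=1]=\sigma\big(f_{I_t}(x_{I_t}^{(t)})\big).$$
The environment may choose availability and features from the rules and the history of earlier slots. It suffices to consider deterministic environments. These reach finitely many histories, so no measurability issues arise.

In the *logit model* of [1], $\mathcal X$ is the unit ball of $\mathbb R^d$ and $f_i(x)=w_i^\top x$ with $\|w_i\|_2\le1$. All nodes are always available.

## 3. Problem Formulation

As in [1], each decision is compared with the best node in the same slot:
$$r_t=\max_{i\in A_t}f_i(x_i^{(t)})-f_{I_t}(x_{I_t}^{(t)}),\qquad \mathrm{Reg}(T)=\sum_{t=1}^Tr_t.$$
Let $R^*(K,T)$ be the infimum, over randomized policies that know $\mathcal F,K,T$, of the worst-case expected regret. The *learning time* is
$$T_\varepsilon(K)=\min\{T\ge1:R^*(K,T)\le\varepsilon T\}.$$

**Chains.** An *$L$-chain* of length $n$ consists of a rule $f$ and steps $(x_s,g_s)\in\mathcal X\times\mathcal F$ such that, for every $s\le n$,
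$$\Delta_s:=g_s(x_s)-f(x_s)\ge0,\qquad \sum_{r<s}\mathrm{kl}\big(f(x_r),g_s(x_r)\big)\le L.$$
Thus $g_s$ promises more than $f$ at step $s$, while the earlier steps carry at most $L$ nats against it. The *value* of the chain is $\sum_s\Delta_s$. Deleting steps from a chain leaves a chain.

Let $V(n,L)$ be the supremum of the values of such chains, and put
$$\Phi(K,T,L)=\max\Big\{\sum_{i=1}^KV(n_i,L):\ n_i\in\mathbb Z_{\ge0},\ \sum_in_i\le T\Big\}.$$

**Dimensions.** The *upper eluder dimension* $\mathrm{el}(\varepsilon)$ is the supremum of the lengths of sequences $f,(x_s,g_s)$ satisfying
$$g_s(x_s)-f(x_s)>\varepsilon,\qquad \sum_{r<s}\big(g_s(x_r)-f(x_r)\big)^2\le\varepsilon^2$$
for every $s$. It is a one-sided version of the dimension in [8, 9].

The *sequential fat-shattering dimension* $\mathrm{fat}(\varepsilon)$ [13] is the supremum of the depths of shattered trees. A shattered tree is a complete binary tree with vertex labels $(x,v)$ in which every root-to-leaf path is realized by a rule $f$. This means that $f(x)\ge v+\varepsilon$ where the path turns up, and $f(x)\le v-\varepsilon$ where it turns down.

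**Entropy.** A *predictor* maps finite feature sequences to $[-B,B]$. Let $N(\alpha,m)$ be the least size of a set of predictors such that, for all $f\in\mathcal F$ and $x_1,\dots,x_m$, some member $h$ has $|h(x_1,\dots,x_s)-f(x_s)|\le\alpha$ for all $s\le m$. Put
$$H(m)=\inf_{\alpha>0}\{m\alpha+\log N(\alpha,m)\}.$$
Concatenating predictors gives $H(jm)\le jH(m)$. In the logit model, a net of the weight ball gives $H(m)\le1+d\log(3m)$.

## 4. Online Task Offloading

### 4.1. Offloading by Likelihood Ratios

For each node we keep a record of its features and bits, with log-likelihood
$$\ell(g)=\sum_{(x,y)}\Big[y\,g(x)-\log\big(1+e^{g(x)}\big)\Big].$$
The node's confidence set and index are
$$\mathcal C=\Big\{g\in\mathcal F:\ell(g)\ge\sup_{\mathcal F}\ell-\gamma\Big\},\qquad U(x)=\sup_{g\in\mathcal C}g(x).\tag{1}$$
Indices of this kind are well known [14, 15]. Our concern is their exact optimality.

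**Algorithm 1** (parameter $0<\eta\le1/4$).

1. Set $\gamma=(1+\eta)\log K$ and $m=\lceil1/\eta\rceil\lceil T/K\rceil$. Start with empty records.
2. In each slot, offload to an available node with the largest index (1).
3. Add the feature and the bit to that node's record. Clear the record when it reaches $m$ entries.

We call the period between two clearings of a node's record a *block*. There are at most $K+T/m\le(1+\eta)K$ blocks.

### 4.2. Theoretical Guarantees

**Proposition 1.** *Fix $\mathcal F$. Let $K\to\infty$ with $T\ge K$, and suppose that $n=\lceil T/K\rceil$ satisfies*
$$\log n+H(n)=o(\log K).\tag{2}$$
*Then*
$$R^*(K,T)=(1+o(1))\,\Phi(K,T,\log K).$$
*Algorithm 1 attains this value when $\eta\to0$ slowly enough.*

By Lemma 3 below, (2) holds for $T=O(K\log K)$ whenever $\mathrm{fat}$ is finite at every scale. For finite classes and logit rules, it holds for $T=K^{1+o(1)}$.

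The lower bound uses a simple environment, in which a node that takes a task stays busy until its peers have each taken one. As long as the evidence against a better rule is below $\log K$, some node that follows that rule is likely to have produced ordinary-looking bits. The task node cannot pick it out.

**Proposition 2.** *Every class $\mathcal F$ falls under exactly one of the following cases. The conclusions hold for each sufficiently small fixed $\varepsilon>0$ and all large $K$, with constants depending on $\mathcal F$ and $\varepsilon$.*

1. *If $\mathrm{el}$ is finite at every scale, then $T_\varepsilon(K)=\Theta(K\log K)$.*
2. *If $\mathrm{el}$ is infinite at some scale and $\mathrm{fat}$ is finite at every scale, then $T_\varepsilon(K)=\Omega(K^2)$ and $T_\varepsilon(K)=O(K^2\log K)$.*
3. *If $\mathrm{fat}$ is infinite at some scale, then $T_\varepsilon(K)=\infty$.*

In particular, no class has learning time of order $K^{3/2}$ at all small $\varepsilon$. Variants of the logit rule realize all three cases. Unit balls of fixed dimension give the first. Infinite-dimensional unit balls give the second, by using orthonormal features. Unbounded weights in $\mathbb R^2$, with scores clipped to $[-1,1]$, give the third.

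For the logit model we can treat much longer horizons. Put
$$\kappa=\frac1{\sigma'(1)}=2+e+e^{-1},\qquad \kappa_d=4+(d-1)\kappa.$$

**Proposition 3.** *Consider the logit model with fixed $d$. Let $K\to\infty$, $\tau:=T/(K\log K)\to\infty$ and $\log\log T=o(\log K)$. Define*
$$\Psi=\sqrt{2\kappa_d\,KT\log K\,\log\tau}.$$

*(a) Every policy has an instance on which $\mathrm{Reg}(T)\ge(1-o(1))\Psi$ with probability $1-o(1)$. The features of this instance depend only on past offloading decisions.*

*(b) A variant of Algorithm 1 has $\mathrm{Reg}(T)\le(1+o(1))\Psi$ with probability $1-o(1)$, uniformly over instances.*

The constant reflects the geometry of the unit ball. The $d-1$ directions orthogonal to a unit weight vector can be probed at scores near $1$, where a bit has Fisher information $1/\kappa$. The remaining direction is probed with short features, where the information is $1/4$.

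## 5. Numerical Results

The values in this section come from the formulas, without simulation.

Take $T=K^2$ in the logit model. We evaluate the bound stated in [1] at a fixed confidence level, with every log-determinant equal to $d\log(T/K)$, as under balanced load and well-spread features. With $\beta=1/(2+2e)$, its coefficient of $\sqrt{KT}\log K$ is
$$4\sqrt{\frac d\beta\Big(\frac{32+2d}{\beta}+\frac{64}3\Big)}.$$
The optimal coefficient is $\sqrt{2\kappa_d}$.

| $d$ | Bound of [1] | Optimal | Ratio |
|---|---|---|---|
| 1 | 181 | 2.83 | 64 |
| 2 | 262 | 4.26 | 62 |
| 5 | 446 | 6.98 | 64 |

For a second example, suppose that there are $M$ kinds of tasks and that each node favors at most one. Its score is $v$ on that kind and $u<v$ otherwise. In an $L$-chain, each kind supplies at most $\lfloor L/\mathrm{kl}(u,v)\rfloor+1$ steps of positive value, and $f\equiv u$ attains this for all kinds. For fixed $M$ and $K\le T=K^{1+o(1)}$, Proposition 1 gives
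$$R^*(K,T)\sim(v-u)\min\Big\{T,\ \frac{MK\log K}{\mathrm{kl}(u,v)}\Big\}.$$
This has the form of the Lai–Robbins bound [16], with the network size inside the logarithm. For $M=\infty$, the class falls under case 2 of Proposition 2.

## 6. Conclusions

In large reactive networks, node-by-node optimism attains the minimax regret under (2). In the logit model it attains the optimal high-probability regret over much longer horizons. Nearly linear learning time is possible exactly when the upper eluder dimension is finite at every scale.

These results keep the class fixed as $K$ grows, and they use the per-slot benchmark of [1]. They do not give the constants for oblivious features. A factor $\log K$ remains open in case 2 of Proposition 2. We also do not know whether a one-step update like that of TOOF can attain $\Psi$.

## 7. Appendix

Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\mathcal F$. Other asymptotic notation refers to $K\to\infty$ with $\eta$ fixed. Letting $\eta\to0$ slowly then gives the stated results.

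### 7.1. Three lemmas

Taylor's theorem gives $\mathrm{kl}(u,v)=\sigma'(\zeta)(u-v)^2/2$ for some $\zeta$ between $u$ and $v$. With $c=1/(4\sigma'(B))$, it follows that
$$\frac{(u-v)^2}{8c}\le\mathrm{kl}(u,v)\le\frac{(u-v)^2}8\le\frac{B^2}2.\tag{3}$$
Both $\mathrm{kl}(u,\cdot)$ and each summand of $\ell$ are 1-Lipschitz in the score.

For the true rule $f$ and a predictor $h$, write $f_s,h_s$ for their scores at entry $s$. Then
$$\ell(f)-\ell(h)=D(h)+M(h),\tag{4}$$
where $D(h)=\sum_s\mathrm{kl}(f_s,h_s)$ and $M(h)=\sum_s(y_s-\sigma(f_s))(f_s-h_s)$. By Hoeffding's lemma and (3),
$$\exp\big(aM(h)-ca^2D(h)\big)\ \text{ is a supermartingale for every real }a.\tag{5}$$
We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $z$ with probability at most $1/z$.

**Lemma 1.** *For $\eta\in(0,1/8)$ there is $C=C(\eta,B)$ with the following property. Let an $L$-chain have length $n$, value $V$, and $J$ distinct rules among the $g_s$. Suppose that*
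$$\log k\ge L+\log J+C(1+\sqrt L).$$
*Then there are random rules for $k$ nodes and an environment of $nk$ slots such that every policy has regret at least $S$, where*
$$0\le S\le kV,\qquad \mathbb ES\ge(1-8\eta)kV.$$
*The environment depends only on past decisions. It can keep every node available if all rules vanish at some feature $x_0$ and $f(x_s)\ge0$ for all $s$.*

*Proof.* Give the nodes independent types. A node is *ordinary*, with rule $f$, with probability $1-\eta^2$. Otherwise its type is uniform among the $J$ alternatives.

Run $n$ sweeps of $k$ slots. In sweep $s$, the available nodes are those not yet chosen in that sweep, and they all show $x_s$. Add $\Delta_s$ to $S$ for each slot of sweep $s$ in which an ordinary node is chosen while a node of type $g_s$ is available. The regret is at least $S$, and $S\le kV$.

Fix $s$. Each node is chosen once per sweep. Let $P,Q,\bar P$ be the laws of its first $s-1$ bits under $f$, under $g_s$, and under the mixture of types. Put
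$$b=2\log(1/\eta),\qquad \Gamma=L+2\sqrt{cLb}+b,$$
and call a bit string *bad* if $Q<e^{-\Gamma}\bar P$ on it. Markov's inequality and (4)–(5) give
$$P[\bar P/P>e^b]\le\eta^2,\qquad P\big[\log(P/Q)>L+2\sqrt{cLb}\big]\le\eta^2.$$
Hence $P[\text{bad}]\le2\eta^2$ and $\bar P[\text{bad}]\le3\eta^2$. With probability at least $1-6\eta$, at most $\eta k/2$ nodes have bad strings.

Condition on the history at the moment when $\lceil\eta k\rceil$ nodes remain in sweep $s$. The types are still independent, since the likelihood factors over nodes. A remaining node whose string is not bad has type $g_s$ with posterior probability
$$\frac{\eta^2}J\cdot\frac Q{\bar P}\ge\frac{\eta^2e^{-\Gamma}}J.$$
If at most $\eta k/2$ strings are bad, the probability that no remaining node has this type is at most $\exp(-\eta^3ke^{-\Gamma}/(2J))$. This is at most $\eta$ for a suitable $C$.

So, with probability at least $1-7\eta$, a node of type $g_s$ is available in at least $(1-\eta)k$ slots of the sweep. The expected number of nodes that are not ordinary is $\eta^2k$. The expected number of counted slots is therefore at least
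$$\big((1-7\eta)(1-\eta)-\eta^2\big)k\ge(1-8\eta)k.$$

For the last claim, let unavailable nodes show $x_0$ instead. If the policy chooses one, remove the lowest-numbered remaining node from the sweep, and give the policy a free bit from that node. The removals now follow a valid policy for the first environment. Define $S$ from the removed nodes. In a counted slot, the score actually chosen is $f(x_s)$ or $0\le f(x_s)$, so the regret is still at least $\Delta_s$. ∎

**Lemma 2.** *For $0<L\le L'$ and $\eta\in(0,1)$,*
$$V(n,L)\ge(1-\eta)\frac L{L'}\Big(1-\frac{B^2}{2\eta^2L}\Big)V(n,L').$$

*Proof.* Keep each step of an $L'$-chain independently with probability $(1-\eta)L/L'$. The divergence of $g_s$ over the kept earlier steps has mean at most $(1-\eta)L$. By (3), its variance is at most $B^2L/2$. It thus exceeds $L$ with probability at most $B^2/(2\eta^2L)$, independently of whether step $s$ is kept. Delete the steps where this happens, append steps with $g_s=f$ to restore the length, and take expectations. ∎

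Part (a) of the next lemma is the expert construction of [13]. Ramsey's theorem was applied to the eluder dimension in [17].

**Lemma 3.** *(a) If $\mathrm{fat}(\varepsilon)$ is finite, then*
$$N(4\varepsilon,m)\le\big(1+m\lceil2B/\varepsilon\rceil\big)^{\mathrm{fat}(\varepsilon)}.$$
*In this cover, the first $s$ outputs of the predictor assigned to $f$ depend only on $f,x_1,\dots,x_s$.*

*(b) If $\mathrm{fat}(\varepsilon)=\infty$, then $\mathrm{el}(\varepsilon)=\infty$.*

*Proof.* (a) Split $[-B,B]$ into $\lceil2B/\varepsilon\rceil$ equal cells. Maintain a subclass $\mathcal G$, initially $\mathcal F$. At $x$, propose the midpoint of a cell maximizing the dimension of $\{g\in\mathcal G:g(x)\in\text{cell}\}$, where the empty class has dimension $-1$.

Suppose that the proposal misses $f(x)$ by more than $4\varepsilon$. Then the cell of $f(x)$ is more than $2\varepsilon$ from the proposed cell. Its subclass has smaller dimension than $\mathcal G$, since otherwise the two subclasses would shatter a deeper tree. In this case, output the midpoint of the correct cell and restrict $\mathcal G$ to its subclass. There are at most $\mathrm{fat}(\varepsilon)$ such corrections, and their times and cells specify the predictor.

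(b) Let $x_1,x_2,\dots$ label the all-down path of a deep shattered tree. Let $g_s$ realize a path that first turns up at step $s$. Then $g_s(x_s)-g_t(x_s)\ge2\varepsilon$ for $s<t$. Color each pair $r<s$ by the cell containing $g_s(x_r)$, using cells of length at most $\varepsilon/\sqrt n$. Ramsey's theorem gives $n+1$ indices whose pairs share a color. Taking $f$ to be the last of these rules shows that $\mathrm{el}(\varepsilon)\ge n$. ∎

### 7.2. Proof of Proposition 1

From now on $L=\log K$ and $\Phi=\Phi(K,T,L)$, and $m$ is as in Algorithm 1. By (2), $\log m+H(m)=o(L)$.

Fix two rules and a feature with $\Delta_0=g(x)-f(x)>0$. Chains of length one give $\Phi\ge\Delta_0K$. By Lemma 2, multiplying $L$ by $1\pm O(\eta)$ changes $\Phi$ by a factor $1\pm O(\eta)$ for large $K$.

**Lower bound.** Take chains that nearly attain $\Phi(K,T,(1-\eta)L)$. Cut them into at most $(1+\eta)K$ pieces of length at most $m$. Keep the $K$ most valuable pieces, which loses a factor of at most $1+\eta$, and assign one node to each.

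Group the nodes by the length of their piece, and give each group its most valuable piece. Groups with fewer than $\eta K/m^2$ nodes have total value at most $2B\eta K=O(\eta)\Phi$. Every other group has size $k$ with $\log k=(1-o(1))L$, and it has $J\le m$, so Lemma 1 applies. Running these groups one after another uses at most $T$ slots. The expected regret is at least $(1-O(\eta))\Phi$.

**Upper bound.** Choose a cover of size $N$ with $m\alpha+\log N=o(L)$. Replacing a rule by its predictor changes $\ell$ and $D$ by at most $m\alpha$ within a block. The probabilities below are conditional on the start of the block.

Call a block *invalid* if its true rule $f$ ever leaves $\mathcal C$. Some predictor then has $\ell(h)-\ell(f)>\gamma-m\alpha$. Each $e^{\ell(h)-\ell(f)}$ is a martingale, so this has probability at most
$$Ne^{m\alpha-\gamma}=K^{-1-\eta+o(1)}.$$
Since $T=K^{1+o(1)}$, the event that some block is invalid contributes $o(K)$ to the expected regret.

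Next apply (5) with $a=-\eta/c$. With probability at least $1-\eta/m$, all predictors satisfy, throughout the block,
$$-M(h)\le\eta D(h)+\frac c\eta\log\frac{Nm}\eta=\eta D(h)+o(L).\tag{6}$$
A block costs at most $2Bm$, so the blocks violating (6) contribute $O(\eta)K$ in expectation.

Every $g\in\mathcal C$ has $\ell(f)-\ell(g)\le\gamma$. By (4) and (6), its predictor has $(1-\eta)D(h)\le\gamma+o(L)$. Hence $D(g)\le(1+3\eta)L$ for large $K$.

When all blocks are valid, $r_t\le U(x)-f(x)$ for the chosen node. In a block satisfying (6), the rules that nearly attain the successive indices form a $(1+3\eta)L$-chain. There are at most $(1+\eta)K$ blocks, of total length $T$. Comparing them with the $K$ most valuable ones gives
$$\mathbb E\,\mathrm{Reg}(T)\le(1+\eta)\,\Phi\big(K,T,(1+3\eta)L\big)+O(\eta)K=(1+O(\eta))\Phi.\qquad∎$$

### 7.3. Proof of Proposition 2

The cases are exhaustive, and they are exclusive by Lemma 3(b). Restarting a policy gives $R^*(K,T_0)\le\lceil T_0/T\rceil R^*(K,T)$. Therefore
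$$R^*(K,T_0)>2\varepsilon T_0\quad\Longrightarrow\quad T_\varepsilon(K)>T_0.\tag{7}$$

**Case 1.** Lemma 3 gives $H(n)=o(n)$, so Proposition 1 applies for $T=O(KL)$. Let $T_0=\lfloor2KL/B^2\rfloor$. Repeating one step of value $\Delta_0$ and using (3) gives $\Phi(K,T_0,L)\ge\Delta_0T_0$. The lower bound follows from (7) when $\varepsilon<\Delta_0/2$.

For the upper bound, put $\varepsilon'=\varepsilon/4$, and suppose that an $L$-chain has $q$ steps with $\Delta_s>\varepsilon'$. Keep each of these with probability $p=\varepsilon'^2/(16cL)$. By (3) and Markov's inequality, the squared differences between $g_s$ and $f$ on the kept earlier steps sum to at most $\varepsilon'^2$ with probability at least $1/2$. Thus $\mathrm{el}(\varepsilon')\ge pq/2$, so $q=O(L)$. It follows that $\Phi\le\varepsilon T/4+O(KL)$. Take $T$ to be a large constant multiple of $KL$.

**Case 2, lower bound.** Suppose that $\mathrm{el}(\varepsilon_1)=\infty$. By (3), there are $(\varepsilon_1^2/8)$-chains of every length with all $\Delta_s>\varepsilon_1$. Apply Lemma 1 with $\eta=1/16$, $k=K$ and $J\le n=\lfloor c_1K\rfloor$, for a small constant $c_1>0$. This gives $R^*(K,nK)\ge\varepsilon_1nK/2$, and (7) applies.

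**Case 2, upper bound.** We combine defensive forecasting [18] with random exploration, as in apple tasting [19]. Fix $a\in(0,1/2)$. Take the cover of Lemma 3(a) with accuracy $a$ and length $T$. Its size satisfies $\log N=O(\log T)$. Define
$$\varphi(u)=\operatorname{sgn}(u)\min\{(|u|-2a)_+,\,a/2\}.$$

For each node, keep weights $\omega_h$, initially $1$. Let $q_h$ be the probability of a happy bit according to $h$, given the features of the node's past tasks and its current feature. The node's forecast is a root $p\in[0,1]$ of
$$\sum_h\omega_h\,\varphi(q_h-p)=0,$$
which exists by continuity. When the node returns a bit $y$, multiply each $\omega_h$ by $1+\varphi(q_h-p)(y-p)$. The total weight stays equal to $N$.

Let $q$ be the true probability. The predictor assigned to the true rule has $|q_h-q|\le a$, and its weight is an adapted process by Lemma 3(a). Write $\varphi=\varphi(q_h-p)$. The conditional mean increase of its log-weight is at least $\varphi\cdot(q-p)-\varphi^2$.

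If $\varphi\ne0$, then $q-p$ has the sign of $\varphi$ and $|q-p|>a$, so this increase is nonnegative. If $|q-p|>4a$, it is at least $a^2/4$. Call such a forecast *wrong*. Each node is therefore chosen with a wrong forecast at most $4a^{-2}\log N$ times in expectation.

Now choose a uniformly random available node with probability $a$, and otherwise the node with the largest forecast. If some available forecast is wrong, a wrong one is chosen with probability at least $a/K$. The expected number of such slots is thus at most $4K^2a^{-3}\log N$. In any other slot, the largest forecast loses at most $8a$ in probability, and hence at most $32ca$ in score. Therefore
$$R^*(K,T)\le(32c+2B)aT+8BK^2a^{-3}\log N.$$
Take $a$ small and $T$ a large constant multiple of $K^2\log K$.

**Case 3.** Suppose that $\mathrm{fat}(\varepsilon_1)=\infty$ and $K>1+2B/\varepsilon_1$. Take a shattered tree of depth $32T^2$. Give the nodes independent uniform paths, and rules that realize them. Split the depths into $T$ segments of length $32T$.

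In slot $t$, draw a uniform depth in segment $t$, and place each node at the vertex of its path at that depth. Two nodes have labels $v$ within $\varepsilon_1$ of each other. Make only these two available, showing the features of their vertices.

Condition on the policy's randomness and the earlier depths. The past bits carry at most $T\log2$ nats about the paths. By the chain rule, they carry on average at most $(\log2)/32$ nats about the turns at the current depth, given all earlier turns. By Pinsker's inequality, the conditional law of these turns is on average within total variation $1/8$ of uniform.

So, with probability at least $1/4-1/8$, the chosen node turns down and the other turns up. This costs at least $\varepsilon_1$. Hence $R^*(K,T)\ge\varepsilon_1T/8$ for every $T$. ∎

### 7.4. Proof of Proposition 3(a)

We use geometrically growing features, an idea from [4]. Fix a small $\theta>0$, and put
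$$\rho=1-\theta,\qquad w=\rho e_1,\qquad v_1=\tfrac14,\qquad v_j=\sigma'(\rho^2)\quad(2\le j\le d).$$
Define
$$\bar\kappa=\sum_{j=1}^d\frac1{v_j},\qquad \Delta^2=\frac{2\rho^3\bar\kappa\log\tau}{\tau},\qquad Q=\Big\lfloor\frac1\theta\log\frac{\theta^2}\Delta\Big\rfloor.$$

The chain has rule $w$ and $d$ phases. Each phase runs through the amplitudes $a=(\Delta/\theta)e^{i\theta}$, $0\le i<Q$, in increasing order. Phase 1 uses the feature $ae_1$, and phase $j\ge2$ uses $\rho e_1+ae_j$. The alternative in phase $j$ is $w+(\Delta/a)e_j$. Each step is repeated
$$m_j=\Big\lfloor\frac{2\rho L(1-e^{-2\theta})}{v_j\Delta^2}\Big\rfloor$$
times. Since $\Delta/\theta\le a\le\theta$, all features and weights lie in the unit ball. Every step has value $\Delta$ and a nonnegative score under $w$.

An alternative in phase $j$ agrees with $w$ on all earlier phases. Within its own phase, $\sigma'\le v_j$ between the two scores. Its divergence is therefore at most
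$$\frac{m_jv_j\Delta^2}2\sum_{i\ge0}e^{-2i\theta}\le\rho L.$$
We have $Q\sim(\log\tau)/(2\theta)$ and $1-e^{-2\theta}\ge2\theta\rho$. The length of the chain is thus
$$Q\sum_jm_j\ge(1-o(1))\frac{2\rho^2\bar\kappa L\log\tau}{\Delta^2}=(1-o(1))\frac T{\rho K}.$$

Truncate it to $n=\lfloor T/K\rfloor$ steps. It has $J\le dQ=K^{o(1)}$ alternatives, so Lemma 1 applies with $k=K$, $\eta=\theta^2$ and $x_0=0$. Markov's inequality for $Kn\Delta-S$ gives
$$\Pr[\mathrm{Reg}(T)\ge\rho Kn\Delta]\ge1-8\theta.$$
The same bound holds for some fixed assignment of weights. Finally, $\rho Kn\Delta/\Psi\to1$ as $K\to\infty$ and then $\theta\to0$. ∎

### 7.5. Proof of Proposition 3(b)

**The policy.** We divide each block of Algorithm 1 into *epochs*. Put
$$\lambda=\eta L/8,\qquad \mu=\eta/100,\qquad G=(d/\eta)\log(1/\mu).$$
A block starts with $W$ equal to the unit ball and $Z=\lambda I$. We use (1) with $W$ in place of $\mathcal F$, and with the current epoch's record only. A task with feature $x$ adds $vxx^\top$ to $Z$, where $v=\sigma'(\|x\|_2)\in[1/\kappa,1/4]$.

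An epoch ends once $\log\det Z$ has grown by at least $G$. We then set
$$W\leftarrow\mathcal C,\qquad Z\leftarrow\mu Z+(1-\mu)\lambda I.$$
The set $W$ remains a convex body, and $\lambda I\preceq Z\preceq(\lambda+m)I$. Hence
$$0\le\log\det(Z/\lambda)\le(d+o(1))\log\tau.\tag{8}$$

Task $s$ raises $\log\det Z$ by
$$b_s=\log\big(1+v_s\|x_s\|_{Z^{-1}}^2\big)=(1-o(1))\,v_s\|x_s\|_{Z^{-1}}^2.$$
A reset lowers it by at most $\eta G$. So, over any stretch of a block,
$$(1-\eta)\sum_sb_s\le(\text{net growth of }\log\det Z)+\eta G.\tag{9}$$
In particular, each block has $O(\log\tau)$ epochs, and there are $K^{1+o(1)}$ epochs in all.

**The confidence sets.** Let $w$ be the node's weight vector and $Z_0$ the matrix at the start of an epoch. Call the epoch *sound* if $w\in W$ and $\|g-w\|_{Z_0}^2\le\eta L$ for all $g\in W$. The first epoch of a block is sound.

We use Theorem 1 of [3]. For predictable vectors $u_s$, conditionally $R$-sub-Gaussian noise $\epsilon_s$, and $Z=Z_0+\sum u_su_s^\top$, it states that with probability at least $1-\delta$, at all times,
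$$\Big\|\sum_s\epsilon_su_s\Big\|_{Z^{-1}}^2\le R^2\log\frac{\det Z}{\delta^2\det Z_0}.$$
Apply it to the epoch's sum $\xi=\sum_s(y_s-\sigma(w^\top x_s))x_s$, with $u_s=\sqrt{v_s}\,x_s$ and $R^2=\kappa/4$. For large $K$, we obtain two bounds that hold throughout the epoch.

- With probability at least $1-K^{-2}$, we have $\|\xi\|_{Z^{-1}}^2\le6L$.
- With probability at least $1-1/L$, we have $\|\xi\|_{Z^{-1}}^2=O(\log L)$. We then call the epoch *typical*.

Consider a sound epoch in which the first bound holds. For $g\in W$ and $u=g-w$, (4) reads $\ell(w)-\ell(g)=D(g)-u^\top\xi$. Both scores at $x$ have absolute value at most $\|x\|_2$, so
$$\tfrac12\big(\|u\|_Z^2-\eta L\big)\le D(g)\le\tfrac\kappa8\|u\|_Z^2.$$
For $g\in\mathcal C$ we have $\ell(w)-\ell(g)\le\gamma$, and therefore
$$\|u\|_Z\le\sqrt{(2+3\eta)L}+2\|\xi\|_{Z^{-1}}.\tag{10}$$
Thus $\|u\|_Z^2\le49L$ on $\mathcal C$. In a typical epoch, $\|u\|_Z^2\le(2+4\eta)L$.

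To show that $w$ stays in $\mathcal C$, we use a mixture argument as in [15]. We have $Z\preceq e^{G+1}Z_0$, so $\ell$ varies by $O(L)$ over $W$. Shrink $W$ by the factor $1/L$ about a maximizer of $\ell$. By concavity, $\ell\ge\max_W\ell-O(1)$ on the shrunken set. Hence
$$\frac1{\operatorname{vol}W}\int_We^{\ell(g)-\ell(w)}\,dg\ \ge\ L^{-d}\,e^{\max_W\ell-\ell(w)-O(1)}.$$
The left side is a martingale starting at $1$. So the probability that $w$ leaves $\mathcal C$ while the first bound holds is $O(L^dK^{-1-\eta})$.

If neither failure occurs, the next epoch is sound, because $49\mu L+4\lambda\le\eta L$. By a union bound, with probability $1-o(1)$ neither failure occurs in any epoch. We work on this event.

**The regret.** Optimism and (10) give
$$r_t^2\le(2+5\eta)L\,b_s/v_s\tag{11}$$
in typical epochs, where $s$ denotes the task of slot $t$. Each other epoch contributes $O(L)$ to $\sum r_t^2$, and their expected number is $O(K\log\tau/L)$. By the Markov and Cauchy–Schwarz inequalities, their total regret is $o(\Psi)$ with probability $1-o(1)$.

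Call a task *long* if $\|x\|_2>\eta$. Set aside the first $\lceil\eta^2m\rceil$ long tasks of each block. There are $O(\eta)T$ of these in all. By (8), (9), (11) and Cauchy–Schwarz, those in typical epochs cost $O(\sqrt\eta)\Psi$.

Suppose that a block has further long tasks. Then one of its epochs contains $\Omega(m/\log\tau)$ of the tasks set aside. Just after the last of these, and before any reset,
$$\log\det(Z/\lambda)\ge\log\Big(1+\frac{\operatorname{tr}(Z-\lambda I)}\lambda\Big)\ge(1-o(1))\log\tau.$$
By (8) and (9), the remaining long tasks satisfy
$$(1-\eta)\sum b_s\le(d-1+o(1))\log\tau.$$
The whole block satisfies the same bound with $d$ in place of $d-1$. Long tasks have $1/v_s\le\kappa$, and all others have $1/v_s\le1/\sigma'(\eta)$. So in every block, the tasks not set aside satisfy
$$\sum_s\frac{b_s}{v_s}\le\frac{1/\sigma'(\eta)+(d-1)\kappa+o(1)}{1-\eta}\log\tau=(\kappa_d+O(\eta))\log\tau.$$

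Sum (11) over these tasks in the at most $(1+\eta)K$ blocks, and apply Cauchy–Schwarz. Together with the two earlier contributions, this gives
$$\mathrm{Reg}(T)\le\big(1+O(\sqrt\eta)\big)\Psi.\qquad∎$$

## References

[1] S. Zhao, Z. Zhu, F. Yang, and X. Luo, "Online optimal task offloading with one-bit feedback," arXiv:1806.10547, 2018.

[2] L. Zhang, T. Yang, R. Jin, Y. Xiao, and Z.-H. Zhou, "Online stochastic linear optimization under one-bit feedback," *ICML*, 2016.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[4] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," *COLT*, 2019.

[5] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[6] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

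[7] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. E. Schapire, "Contextual bandit learning with predictable rewards," *AISTATS*, 2012.

[8] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NIPS*, 2013.

[9] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, "Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective," arXiv:2010.03104, 2020.

[10] V. Raman, U. Subedi, A. Raman, and A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," arXiv:2310.19064, 2023.

[11] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[12] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[13] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning: Random averages, combinatorial parameters, and learnability," *NIPS*, 2010.

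[14] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.

[15] J. Lee, S.-Y. Yun, and K.-S. Jun, "A unified confidence sequence for generalized linear models, with applications to bandits," *NeurIPS*, 2024.

[16] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[17] G. Li, P. Kamath, D. J. Foster, and N. Srebro, "Understanding the eluder dimension," *NeurIPS*, 2022.

[18] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[19] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, 2000.
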